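\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[ruled]{algorithm2e}

\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bp}{{\boldsymbol p}}
\newcommand{\N}{{\mathcal N}}
\newcommand{\R}{{\mathbb R}}

\begin{document}
\title{A Short Proof of the Simplified Kohlberg Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The nucleolus of a cooperative game can be recognized by testing certain collections of coalitions for balancedness. Kohlberg's criterion may call for exponentially many tests, and Nguyen showed that $(n-1)$ are enough in a game with $n$ players. We give a short proof of Nguyen's theorem that starts from the definitions. It does not invoke Kohlberg's results, linear programming duality, the balancedness of linear spans, or the existence of the nucleolus. The same proof covers the variant of the algorithm that retains only part of each tight set, and we deduce that $2(n-1)$ retained coalitions suffice.
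\end{abstract}

\section{Introduction}

A cooperative game records what each group of players can earn by itself, and the problem is to share out what they earn all together. The nucleolus, due to Schmeidler~\cite{schmeidler}, does this by making the largest complaint of any group as small as possible, then the second largest, and so on.

To be precise, a game consists of a player set $\N=\{1,\ldots,n\}$ and a function $v:2^{\N}\to\R$. Subsets of $\N$ are called \emph{coalitions}. We write $\be(S)\in\{0,1\}^n$ for the indicator vector of a coalition $S$, and $\bx(S)=\bx^T\be(S)$ for $\bx\in\R^n$. An \emph{imputation} is a vector $\bx$ with $\bx(\N)=v(\N)$ and $x_i\ge v(\{i\})$ for all $i$. The \emph{excess} of $S$ at $\bx$ is $d(S,\bx)=v(S)-\bx(S)$, and $\Theta(\bx)$ lists the $2^n$ excesses from largest to smallest. An imputation $\bx$ is the \emph{nucleolus} if $\Theta(\bx)<_L\Theta(\bz)$ for every other imputation $\bz$, where $<_L$ is the strict lexicographic order.

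Kohlberg~\cite{kohlberg} characterized the nucleolus by one balancedness condition for each distinct excess value. Nguyen~\cite[Theorem~2]{nguyen} proved that one may skip every coalition in the linear span of those already treated, which leaves at most $(n-1)$ conditions. A related device, dropping coalitions whose payoff is already determined, appears in the sequential scheme of Maschler, Peleg and Shapley~\cite{mps}. Meinhardt~\cite{meinhardt} disputed Nguyen's argument, asking in particular how the lexicographic comparison survives the removal of coalitions; Lemma~\ref{lem:compare} below answers this question.

The proof in~\cite{nguyen} draws on Kohlberg's theorem, on Kohlberg's dual description of balancedness (derived there from linear programming duality), and on a lemma that balancedness passes to linear spans. It also takes the existence of the nucleolus as given and matches it with the input by induction over the iterations. To our knowledge, the journal treatment by Benedek, Fliege and Nguyen~\cite{bfn} follows the same plan. The present paper needs none of these auxiliary results. Its contributions are as follows:
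\begin{itemize}
\item We prove Nguyen's theorem in Section~\ref{sec:main} by comparing just two numbers: the largest excesses of two imputations outside a suitable subspace. When a test fails, we use the largest subspace inside a cone generated by the tested coalitions. One elementary property of this subspace takes the place of both duality and the lemma on spans.
\item The same proof covers the storage-saving variant~\cite[Theorem~5]{nguyen}, which has a separate proof there.
\item As a by-product, Section~\ref{sec:size} lowers the storage bound of~\cite[Theorem~6]{nguyen} from $n(n-1)$ to $2(n-1)$. The main proof does not depend on that section.
\end{itemize}

The individual tools are classical, and we claim only the way they are combined. Pairing a payoff difference with balancing weights, and perturbing $\bx$ to $\bx+\delta\by$, go back to~\cite{kohlberg} and are used in~\cite{nguyen}. Ignoring the coalitions that are indifferent between two imputations is a familiar idea; compare the treatment of the nucleolus by objections and counterobjections in~\cite[Chapter~14]{or}. The largest subspace of a cone, its \emph{lineality space}, is standard in convex analysis~\cite{rockafellar}. Our Lemma~\ref{lem:subspace} is a relative of Stiemke's theorem of the alternative~\cite{stiemke}, and its shortest-vector step is the textbook proof of Gordan's theorem~\cite{gordan}. Everything we use is proved below.

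\section{Verifying the nucleolus by balancedness tests}

Fix an imputation $\bx$, and let $T_0=\{\{i\}: x_i=v(\{i\})\}$.

\begin{definition}
A collection $Q$ of coalitions is \emph{$T_0$-balanced} if
\begin{equation}\label{eq:bal}
\be(\N)=\sum_{S\in T_0}\gamma_S\,\be(S)+\sum_{S\in Q}\omega_S\,\be(S)
\end{equation}
for some weights $\gamma_S\ge0$ and $\omega_S>0$.
\end{definition}

Kohlberg's criterion~\cite{kohlberg}, which we recall only for comparison, says that $\bx$ is the nucleolus exactly when, for every $\epsilon\in\R$, the collection $\{S\ne\emptyset,\N: d(S,\bx)\ge\epsilon\}$ is empty or $T_0$-balanced.

Algorithm~\ref{alg} is the simplified test. We say that a coalition $S$ lies in a subspace $V\subseteq\R^n$, and write $S\in V$, when $\be(S)\in V$. The algorithm retains a collection $Q_k$ after iteration $k$, and we put
\[
V_k=\operatorname{span}\{\be(S): S\in Q_k\cup\{\N\}\}.
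\]

\begin{algorithm}[ht]
\textbf{Input}: A game $(\N,v)$ and an imputation $\bx$\;
\textbf{1}. Put $Q_0=\emptyset$ and $k=1$\;
\While{$\dim V_{k-1}<n$}{
 \textbf{2}. Let $\epsilon_k=\max_{S\notin V_{k-1}}d(S,\bx)$ and $T_k=\{S\notin V_{k-1}: d(S,\bx)=\epsilon_k\}$\;
 \eIf{$Q_{k-1}\cup T_k$ is $T_0$-balanced}{
  \textbf{3}. Choose a nonempty $R_k\subseteq T_k$ such that $Q_k=Q_{k-1}\cup R_k$ is $T_0$-balanced (for instance $R_k=T_k$), and increase $k$ by one\;
 }{
  \textbf{4}. Reject $\bx$ and stop\;
 }
}
\textbf{5}. Accept $\bx$.
\caption{The simplified Kohlberg test, after Nguyen~\cite{nguyen}.}
\label{alg}
\end{algorithm}

With $R_k=T_k$ throughout, the collection tested at iteration $k$ is $T_1\cup\cdots\cup T_k$, and we have exactly Algorithm~2 of~\cite{nguyen}. Allowing smaller $R_k$ covers Algorithm~4 of that paper as well. The latter includes $\N$ in the tested collections, but this makes no difference: given~\eqref{eq:bal}, we can halve the weights and give $\N$ weight $1/2$; conversely, the weight of $\N$ is below $1$ once another nonempty coalition is present, so we can remove $\N$ and rescale.

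\section{Proof of the simplified criterion}

\subsection{Deciding in at most $(n-1)$ iterations}\label{sec:main}

Our first lemma says that coalitions whose excess does not change can be ignored, wherever they stand in the sorted list.

\begin{lemma}\label{lem:compare}
Let $V\neq\R^n$ be a subspace and let $\bz-\bz'$ be orthogonal to $V$. If $\max_{S\notin V}d(S,\bz)<\max_{S\notin V}d(S,\bz')$, then $\Theta(\bz)<_L\Theta(\bz')$.
\end{lemma}

\begin{proof}
Let $m$ be the larger maximum. Each coalition in $V$ has the same excess at $\bz$ and $\bz'$. So every value above $m$ occurs equally often in $\Theta(\bz)$ and $\Theta(\bz')$, while $m$ occurs more often in $\Theta(\bz')$. \qed
\end{proof}

The second lemma supplies the subspace to use when a test fails. For a nonempty collection $Q$ of nonempty coalitions, define
\[
C=\Bigl\{\sum_{S\in T_0\cup Q}\lambda_S\,\be(S)-\alpha\,\be(\N)\;:\;\lambda_S\ge0,\ \alpha\in\R\Bigr\},
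\qquad W(Q)=C\cap(-C).
\]
The set $W(Q)$ is closed under sums, nonnegative multiples and negation, so it is a subspace. It contains $\be(\N)$.

\begin{lemma}\label{lem:subspace}
The subspace $W=W(Q)$ has the following properties:
\begin{itemize}
\item[(a)] If $\bp=\sum_{S\in T_0\cup Q}\lambda_S\be(S)\in W$ with all $\lambda_S\ge0$, then $S\in W$ whenever $\lambda_S>0$.
\item[(b)] If every member of $Q$ lies in $W$, then $Q$ is $T_0$-balanced.
\item[(c)] If some member of $Q$ lies outside $W$, there is a vector $\by\in W^\perp$ with $\by(S)>0$ for every $S\in T_0\cup Q$ outside $W$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\be(S)\in C$ and $-\lambda_S\be(S)=-\bp+\sum_{S'\ne S}\lambda_{S'}\be(S')\in C$.

(b) Here $-\sum_{S\in Q}\be(S)\in C$, that is,
\[
\alpha\,\be(\N)=\sum_{S\in Q}\be(S)+\sum_{S\in T_0\cup Q}\lambda_S\,\be(S)
\]
with all $\lambda_S\ge0$. The right side is nonnegative and nonzero, so $\alpha>0$. Dividing by $\alpha$ gives~\eqref{eq:bal}.

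(c) By (a), the convex hull of $\{\be(S): S\in T_0\cup Q,\ S\notin W\}$ misses $W$. Its orthogonal projection $P$ onto $W^\perp$ is therefore a nonempty compact convex set not containing the origin. Let $\by$ be a shortest vector in $P$. For $\bp\in P$, the function $\|\by+t(\bp-\by)\|^2$ on $[0,1]$ is smallest at $t=0$, so $\by^T\bp\ge\|\by\|^2>0$. Taking $\bp$ to be the projection of $\be(S)$ gives $\by(S)=\by^T\bp>0$. \qed
\end{proof}

\begin{theorem}[Nguyen~\cite{nguyen}]\label{thm:main}
For every game, every imputation $\bx$ and all choices made in step~3, Algorithm~\ref{alg} stops after at most $(n-1)$ iterations, and it accepts $\bx$ if and only if $\bx$ is the nucleolus.
\end{theorem}

\begin{proof}
A proper subspace contains the empty coalition and misses some singleton, so each $T_k$ with $k\ge1$ is a nonempty collection of nonempty coalitions. We have $\dim V_0=1$, and step~3 raises the dimension. Hence there are at most $(n-1)$ iterations.

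\smallskip
\emph{Part (a): a rejected $\bx$ is not the nucleolus.} Suppose the test fails at iteration $k$, and let $W=W(Q_{k-1}\cup T_k)$. The collection $Q_{k-1}$ is empty or $T_0$-balanced, so Lemma~\ref{lem:subspace}(a) with $\bp=\be(\N)$ gives $V_{k-1}\subseteq W$. Since the test fails, Lemma~\ref{lem:subspace}(b) shows that some member of $T_k$ lies outside $W$. Therefore
\[
\max_{S\notin W}d(S,\bx)=\epsilon_k,
\]
and only members of $T_k$ attain this maximum.

Take $\by$ from Lemma~\ref{lem:subspace}(c), and put $\bz=\bx+\delta\by$ with $\delta>0$ small. Then $\bz$ is an imputation, because $\by(\N)=0$ and $y_i\ge0$ whenever $x_i=v(\{i\})$. The coalitions attaining the maximum have $\by(S)>0$, so their excesses drop below $\epsilon_k$. The other excesses outside $W$ stay below $\epsilon_k$, as $\delta$ is small. Lemma~\ref{lem:compare} with $V=W$ gives $\Theta(\bz)<_L\Theta(\bx)$.

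\smallskip
\emph{Part (b): an accepted $\bx$ is the nucleolus.} Let $\bz\neq\bx$ be any imputation and put $\by=\bz-\bx$. Then $\by(\N)=0$ and $\by(S)\ge0$ for $S\in T_0$. Since $\N$ and the members of $T_1,T_2,\ldots$ span $\R^n$, there is a least $k\ge1$ such that $\by(S)\ne0$ for some $S\in T_k$. Then $\by$ is orthogonal to $V_{k-1}$. Taking the inner product of $\by$ with~\eqref{eq:bal} for $Q=Q_{k-1}\cup T_k$ yields
\[
0\ge\sum_{S\in T_k}\omega_S\,\by(S).
\]
The terms are not all zero, so some $S\in T_k$ has $\by(S)<0$, that is, $d(S,\bz)>\epsilon_k$. Lemma~\ref{lem:compare} with $V=V_{k-1}$ gives $\Theta(\bx)<_L\Theta(\bz)$. \qed
\end{proof}

\begin{example}
Take the three-player game of~\cite[Example~1]{nguyen}: singletons are worth $1$, the coalitions $\{1,2\},\{1,3\},\{2,3\}$ are worth $7,4,5$, and $v(\N)=12$. At $\bx=(4.5,4.5,3)$ we find $T_0=\emptyset$, $T_1=\{\{1,2\},\{3\}\}$ and $T_2=\{\{2,3\}\}$, and the second test fails. Here $C$ is the half-space $p_2\ge p_1$ and $W$ is the plane $p_1=p_2$. Projecting $\be(\{2,3\})$ onto $W^\perp$ gives the improving direction $\by=(-1/2,1/2,0)$.
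\end{example}

\noindent\textbf{Remark}: The prenucleolus is defined in the same way, without the constraints $x_i\ge v(\{i\})$. The proof applies to it once these constraints are dropped and $T_0$ is taken to be empty.

\subsection{Retaining at most $2(n-1)$ coalitions}\label{sec:size}

Reijnierse and Potters~\cite{rp} showed that some collection of at most $2(n-1)$ coalitions determines the nucleolus. Lemma~\ref{lem:subspace} shows that Algorithm~\ref{alg} can keep within the same bound between iterations.

\begin{theorem}\label{thm:size}
If each $R_k$ is minimal under inclusion among the choices allowed in step~3, then $|Q_k|\le n-1+k\le2(n-1)$.
\end{theorem}

\begin{proof}
It is enough to show that $|R_k|\le\dim V_k-\dim V_{k-1}+1$ and to sum over the iterations. If this inequality fails, the vectors $\be(S)$, $S\in R_k$, are affinely dependent modulo $V_{k-1}$. So there are numbers $\beta_S$, not all zero, with
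\[
\sum_{S\in R_k}\beta_S=0,\qquad\sum_{S\in R_k}\beta_S\,\be(S)\in V_{k-1}.
\]
Let $\gamma_S,\omega_S$ satisfy~\eqref{eq:bal} for $Q_k$, and take the largest $t$ such that $\omega'_S=\omega_S-t\beta_S\ge0$ for all $S\in R_k$. Then $R'=\{S\in R_k:\omega'_S>0\}$ is a proper subset of $R_k$. It is nonempty because the total weight on $R_k$ is unchanged.

Let $W=W(Q_{k-1}\cup R')$. As before, Lemma~\ref{lem:subspace}(a) gives $V_{k-1}\subseteq W$. Hence $W$ contains
\[
\be(\N)-\sum_{S\in Q_{k-1}}\omega_S\be(S)-t\sum_{S\in R_k}\beta_S\be(S)
=\sum_{S\in T_0}\gamma_S\be(S)+\sum_{S\in R'}\omega'_S\be(S).
\]
By Lemma~\ref{lem:subspace}(a), every member of $R'$ lies in $W$. By Lemma~\ref{lem:subspace}(b), $Q_{k-1}\cup R'$ is $T_0$-balanced, contrary to the minimality of $R_k$. \qed
\end{proof}

\section{Conclusion}

Both directions of the simplified Kohlberg criterion come down to the largest excess outside one subspace. If $\bx$ is accepted, any competing imputation raises this quantity for the last $V_k$ on which it agrees with $\bx$. If $\bx$ is rejected, a small step along a shortest vector lowers it for the lineality space attached to the failed test. Beyond linear algebra, the proof needs only the fact that a nonempty compact set contains a shortest vector.

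\end{document}
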